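# Testing Decision Trees with Bounded Slack Is Nearly as Hard as Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many uniformly distributed examples are needed to distinguish decision trees of size $s$ over $[0,1]^d$ from functions that are far from every tree of size $Cs$. For $d=1$ and constant distance, $O(\sqrt s)$ examples are known to suffice even with $C=1$. For larger constant $d$, Kearns and Ron obtained nearly the same bound by letting $C$ grow as a small power of $s$ and taking the distance close to $1/2$. We show that bounded slack is not enough. For every $d\ge2$ and constant $C<2$, testing requires $s^{1-o(1)}$ examples at a positive distance depending only on $C$. For every $d\ge3$, it requires $s^{1-o(1)}$ examples for *every* constant $C$ and *every* constant distance below $1/2$. In fixed dimension these bounds match the cost of learning up to a factor $s^{o(1)}$. The proofs use moment matching to conceal configurations that force a recursive partition of space to make wasteful cuts.

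## 1 Introduction

Can we tell whether a small decision tree explains our data before we have enough data to find the tree? Kearns and Ron [KR00] raised this question for trees with $s$ leaves over $[0,1]^d$, where $d$ is constant and the examples are uniformly distributed. Learning such a tree takes $\Omega(s)$ examples. Their test uses $O(s^{1/2+\delta})$ examples, for any constant $\delta>0$, at the price of two relaxations. The first is *slack* in size: rejection is guaranteed only for functions that are far from all trees of size $s^{1+\Theta(\delta)}$. The second concerns distance: "far" means at distance $1/2-c$, for a small $c=c(d,\delta)>0$.

On the line, both relaxations can be removed, and $\Theta(\sqrt s)$ examples are necessary and sufficient at constant distance [KR00, BBBY12]. It is natural to hope for the same in every fixed dimension. In this paper we prove that the hope fails already in the plane, and that the loss is almost as large as it could be.

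Our first result (Theorem 4) concerns every $d\ge2$. For each constant slack factor $C<2$ there is a constant distance at which testing requires
$$s\cdot 2^{-O((\log s)^{2/3}(\log\log s)^{1/3})}$$
examples. Taking $C=1$ determines the exponent of the standard, unrelaxed problem at small constant distance: it is $1/2$ for $d=1$ and $1$ for every fixed $d\geq 2$. The same construction rules out tests that make a constant number of membership queries, although such tests exist on the line.

Our second result (Theorem 8) concerns every $d\ge3$. Here $s^{1-o(1)}$ examples are required for all constants $C\geq1$ and all constant distances below $1/2$. For instance, $s^{0.999}$ examples cannot distinguish a tree of size $s$ from a function on which every tree of size $1000s$ has error above $49.9\%$. The slack in the test of Kearns and Ron therefore cannot be made constant, however small a constant $c$ we settle for. For distances below $1/8$, the bound survives slack $(\log s)^{1-\delta}$.

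The obstacle is that a decision tree must cut across the whole box at each node. Several families of disjoint boxes may each be easy to cut out, while any tree that separates all of them has to break many boxes. We call this a *conflict*. Our easy and hard functions contain the same expected amount of each family. In the easy functions the families rarely occur together, and in the hard functions they usually do.

A test could try to detect this by sampling several nearby points. To prevent it, we spread the construction over many scales, each of which typically holds a tiny fraction of the volume. At rare scales we use much denser families. These hold little volume in total, but they let us make the labels of any $t$ points have *exactly* the same distribution in the two cases. The distance and the gap in size do not deteriorate as $t$ grows. After placing $R$ independent copies side by side, a test needs $t+1$ examples in one copy, which takes about $R^{t/(t+1)}$ examples.

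Our bounds do not address polynomial slack, or slack at least $2$ in the plane.

### Prior Work

The comparison between testing and learning originates with Goldreich, Goldwasser and Ron [GGR98]. Besides their test, Kearns and Ron [KR00] proved an $\Omega(\sqrt s)$ lower bound. To our knowledge this is the best published lower bound under the uniform distribution on $[0,1]^d$ for fixed $d$. Balcan, Blais, Blum and Yang [BBBY12] gave the unrelaxed tests for $d=1$.

Blais, Ferreira Pinto and Harms [BFH21] proved an $\Omega(s/\log s)$ bound for tests that must work under an unknown distribution. Their argument already applies on the line, where the uniform case is easy. They note that the sample complexity of the unrelaxed problem under the uniform distribution is unknown. Over the Boolean cube, tests with queries and superpolynomial slack appear in [BLT22, BH21], and computational hardness of learning with constant slack appears in [KST24]. Our bounds hold regardless of running time.

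We borrow several ideas. Concealing a property with rare heavy components that match moments is familiar from support-size estimation [RRSS09, VV11, WY19]. Interpolation at the squares is used in Špalek's dual polynomial for OR [Spa08], and exact indistinguishability on $t$ coordinates is studied in [BIVW16]. The two conflicts come from lower bounds for binary space partitions: the grid of cycles of Dumitrescu, Mitchell and Sharir [DMS04], and the three interlaced families of rods found in Paterson and Yao [PY92]. Our contribution is to hide these conflicts across scales, to make them robust to constant error, and to amplify them without increasing the dimension.

### Outline

Section 2 gives definitions. Section 3 develops the hiding construction. Sections 4 and 5 apply it in two and three dimensions. The appendix proves the geometric lemma used in the plane.

## 2 Definitions

Functions take values in $\{+1,-1\}$, and logarithms are binary unless written $\ln$. We work on $[0,1)^d$ with half-open boxes. Each internal node of a decision tree asks whether $x_i\ge a$, for a coordinate $i$ and a real number $a$. We identify a node with the box of points reaching it. The *size* of a tree is its number of leaves, and $\mathrm{DT}^d_s$ is the class of functions computed by trees of size at most $s$.

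We write $\mathrm{dist}(f,g)$ for the volume on which $f\ne g$. A function is *$\epsilon$-far* from a class if its distance from every member exceeds $\epsilon$.

**Definition 1** ([KR00]) *A* test for $H$ with rejection boundary $(H',\epsilon)$ *accepts each $f\in H$, and rejects each $f$ that is $\epsilon$-far from $H'$, with probability at least $2/3$. It receives either independent uniform examples labeled by $f$, or adaptive query access to $f$.*

Trees of size $s$ label $m$ points in at most $(16d(m+1))^s$ ways, so their VC dimension is $O(s\log s)$ for fixed $d$. Learning a tree and then checking it therefore gives a test with no slack that uses $O(s\log s)$ examples at any constant distance [GGR98].

Lower bounds extend from one dimension to all higher ones. Indeed, adding irrelevant coordinates to $f$ does not change its distance from trees of a given size: fix those coordinates in an approximating tree to values at which its error is at most average.

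**Definition 2** *Random functions $F,F'$ are* $t$-indistinguishable *if the labels of any $t$ fixed points have the same joint distribution under both.*

Let $F^{(R)}$ be obtained by dividing the cube into $R$ equal slabs along the first coordinate and placing an independent, rescaled copy of $F$ in each.

## 3 Hiding a Conflict

We first record why indistinguishability on a few points is enough.

**Lemma 1** *Let $F,F'$ be $t$-indistinguishable, with $t\ge2$. Suppose that $F^{(R)}\in H$ with probability at least $0.95$, and that $F'^{(R)}$ is $\epsilon$-far from $H'$ with probability at least $0.95$. Then a test for $H$ with rejection boundary $(H',\epsilon)$ needs more than $R^{t/(t+1)}$ examples, or, in the query model, more than $t$ queries.*

**Proof:** The test accepts $F^{(R)}$ with probability above $0.63$ and $F'^{(R)}$ with probability below $0.39$. With $m\le R^{t/(t+1)}$ examples, the probability that some slab receives more than $t$ of them is at most
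$$R\binom m{t+1}R^{-(t+1)}\le\frac1{(t+1)!}\le\frac16 .$$
For any other placement of the examples, the labels have identical distributions in the two cases. This is a contradiction.

For queries, fix the coins of the test. The probability of a transcript of length at most $t$ is the probability that certain fixed points receive certain labels, and so is the same in both cases. ■

Consider $T$ *zones*, each consisting of $J$ *slots*. A *state* is a set $\omega\subseteq[T]\times[J]$, whose members are the *open* slots. A state is *mixed* if it has open slots in at least two zones. Let $\mu(\omega)$ be the minimum, over the zones, of the number of open slots in that zone. In our applications unmixed states cause no waste, and $\mu(\omega)$ measures the waste that cannot be avoided.

**Lemma 2** *Let $T,t\ge2$ and $0<\gamma\le1/2$. There are a power of two $J$ with $1/\gamma\le J\le64T^2t^2/\gamma^3$, a number $p\ge\gamma/(16Tt^2)$, and distributions $\mathcal Y,\mathcal N$ on states such that:*

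1. *The statuses of any $t$ slots have the same joint distribution under $\mathcal Y$ and $\mathcal N$, and each slot is open with probability $p$.*
2. $\mathrm E_{\mathcal Y}\big[\,|\omega|\cdot\mathbf 1[\omega\text{ is mixed}]\,\big]\le\gamma pTJ$.
3. $\mathrm E_{\mathcal N}[\mu(\omega)]\ge(1-\gamma)pJ$.

**Proof:** For $0\le q\le1/T$, let $\mathcal A_q$ choose one zone uniformly and open each of its slots independently with probability $Tq$. Let $\mathcal B_q$ open every slot of every zone independently with probability $q$.

Consider the event that $n$ specified slots are all open. Its probabilities under $\mathcal A_q$ and $\mathcal B_q$ agree for $n\le1$. For $n\ge2$ they differ by $q^n$ times a number independent of $q$. We will cancel these differences for $2\le n\le t$.

Set $r=t-1$ and
$$q_0=\frac{\gamma}{8Tt^2},\qquad q_j=\frac{j^2}{Tt^2}\quad(1\le j\le r).$$
The Lagrange weights for evaluating a polynomial of degree less than $r$ at $q_0$ from its values at $q_1,\dots,q_r$ are
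$$w_j=\prod_{k\in[r]\setminus\{j\}}\frac{k^2-\gamma/8}{k^2-j^2}.$$
They satisfy
$$|w_j|\le\prod_{k\in[r]\setminus\{j\}}\frac{k^2}{|k^2-j^2|}=\frac{2(r!)^2}{(r-j)!\,(r+j)!}\le2 .$$
Put $c_j=w_j(q_0/q_j)^2$. Interpolating $q^{n-2}$, and using $q_0/q_j=\gamma/(8j^2)$, we obtain
$$\sum_{j=1}^r c_jq_j^n=q_0^n\quad(2\le n\le t),\qquad \sum_{j=1}^r|c_j|q_j\le\frac{\gamma q_0}2. \tag{1}$$
Let $Z=1+\sum_j|c_j|$, so that $Z\le2$, and define the mixtures
$$\mathcal Y=\frac1Z\Big(\mathcal A_{q_0}+\sum_{c_j>0}c_j\mathcal B_{q_j}+\sum_{c_j<0}|c_j|\mathcal A_{q_j}\Big),$$
$$\mathcal N=\frac1Z\Big(\mathcal B_{q_0}+\sum_{c_j>0}c_j\mathcal A_{q_j}+\sum_{c_j<0}|c_j|\mathcal B_{q_j}\Big).$$

By (1), any set of at most $t$ slots is entirely open with the same probability under both mixtures. Inclusion-exclusion gives Item 1, with $p=(q_0+\sum_j|c_j|q_j)/Z\ge q_0/2$.

The components with $j\ge1$ contribute at most $\gamma p/2$ to $p$. Since $\mathcal A_{q_0}$ never produces a mixed state, Item 2 follows. We also get $q_0/Z\ge(1-\gamma/2)p$.

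Finally, let $J$ be the least power of two that is at least $4T/(\gamma^2q_0)$. Under $\mathcal B_{q_0}$, the number of open slots in each zone has mean $q_0J$ and variance at most $q_0J$. The expected largest deviation among the zones is thus at most $\sqrt{Tq_0J}\le\gamma q_0J/2$. Hence
$$\mathrm E_{\mathcal N}[\mu]\ge(1-\gamma/2)q_0J/Z\ge(1-\gamma)pJ. \qquad ■$$

The probability $p$ tends to zero with $t$, so one state controls little volume. We recover the volume by recursion.

**Definition 3** *A* layout *is a grid of congruent cells on the cube, together with $TJ$ disjoint slots, each a union of cells of total volume $\phi$. States $\omega^0,\dots,\omega^{K-1}$ determine* frames *as follows. The cube is the frame of level $0$. Each frame of level $j<K$ carries a rescaled copy of the layout, in which the slots of $\omega^j$ are open. Each of its cells outside the open slots is a frame of level $j+1$.*

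All frames of one level use the same state. The open slots of all levels, together with the frames of level $K$, partition the cube. We call the part containing a point its *location*.

Let $v_j=\prod_{i<j}(1-\phi|\omega^i|)$ be the total volume of the frames of level $j$, and put
$$V=\sum_{j<K}v_j\,\phi\,|\omega^j|\,\mathbf 1[\omega^j\text{ is mixed}],\qquad U=\sum_{j<K}v_j\,\phi\,T\mu(\omega^j).$$
Thus $V$ is the volume of the open slots in mixed frames. The quantity $U$ is the volume of open slots that can be grouped into disjoint *transversals*, each containing one slot from every zone of a single frame. Both lie in $[0,1]$.

**Lemma 3** *Take the parameters of Lemma 2 and $K=\lceil\ln(1/\gamma)/(\phi TJp)\rceil$. Draw the $K$ states independently, either all from $\mathcal Y$ or all from $\mathcal N$. The locations of any $t$ points have the same joint distribution in the two cases. Moreover,*
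$$\mathrm E_{\mathcal Y}[V]\le\gamma,\qquad \mathrm E_{\mathcal N}[U]\ge1-2\gamma .$$

**Proof:** A point's position within its cell of the $j$-fold iterated grid does not depend on the states. Its location is therefore determined by the status of at most one fixed slot in each state. The first claim follows from Item 1 of Lemma 2 and independence.

Let $\pi=\phi TJp$. In both cases $v_j$ is independent of $\omega^j$ and has mean $(1-\pi)^j$. Items 2 and 3 give
$$\mathrm E_{\mathcal Y}[V]\le\gamma\pi\sum_{j<K}(1-\pi)^j\le\gamma,\qquad \mathrm E_{\mathcal N}[U]\ge(1-\gamma)\big(1-(1-\pi)^K\big)\ge(1-\gamma)^2.\qquad ■$$

## 4 Decision Trees in the Plane

**Theorem 4** *For every constant $C\in[1,2)$ there is an $\epsilon>0$ such that the following holds for every $d\ge2$. Under the uniform distribution, testing $\mathrm{DT}^d_s$ with rejection boundary $(\mathrm{DT}^d_{Cs},\epsilon)$ requires*
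$$s\cdot2^{-O((\log s)^{2/3}(\log\log s)^{1/3})}$$
*examples. In the query model it requires $\Omega(\sqrt{\log s/\log\log s})$ queries. The implied constants depend only on $C$.*

The conflict we use is a family of segments. A tree *clears* the family if no segment meets the interior of a leaf. A *crossing* is a point in the relative interior of a segment that lies in the interior of a node and on that node's cut, where the cut is perpendicular to the segment.

**Lemma 5** *For every $\rho\in(1,2)$ there are integers $T,W\ge2$ and $T$ pairwise disjoint, closed, axis-parallel segments of positive length, with endpoints in $\{1,\dots,W-1\}^2$, such that every tree on $[0,W)^2$ that clears them has at least $(\rho-1)T$ crossings.*

This is a form of the $2n-o(n)$ bound of [DMS04]. We need it for arbitrary axis-parallel cuts, including cuts that contain no segment, so we give a proof in Appendix A.

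**The construction.** Fix such a family and parameters $t,\gamma$, and take $J$ from Lemma 2. We describe the layout in the coordinates $[0,W)^2$.

Thicken each segment symmetrically, without lengthening it, to a rectangle of area $1/2$. These rectangles are the zones. Each extends at most $1/4$ to either side of its segment, so they are disjoint and avoid the boundary of the square. Divide each zone into $J$ equal slots running parallel to its segment. All slots are unions of cells of the $Q\times Q$ grid, where $Q=4W\cdot W!\cdot J$. Their relative area is $\phi=1/(2JW^2)$.

Take $K$ from Lemma 3, and set $L=2Q^{2K}/\phi$. Given the states, define $f$ as follows.

- Frames of level $K$ are labeled $+1$.
- Each open slot has a *cap* of length $1/4$ at each end, measured in the coordinates of its frame. A cap consists of two pieces of length $1/8$ with opposite labels.
- The remainder of an open slot of level $j$ is divided into $M_j=2Q^{2(K-j)}$ equal *stripes*, parallel to the segment and labeled alternately.

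Note that $M_j$ is even, is at least $4W/\gamma$, and equals $L$ times the area of the slot in the unit square. Let $F$ and $F'$ be the random functions obtained from $\mathcal Y$ and $\mathcal N$. They are $t$-indistinguishable by Lemma 3.

**Lemma 6** *The function $f$ has a tree of size at most $L(1+\gamma+WV)$.*

**Proof:** In an unmixed frame, cut out the zone containing open slots, if there is one, and slice it into slots. Cut everything outside the open slots into cells, and recurse.

In a mixed frame, first cut along all integer lines. Since $J$ is even, no slot is split lengthwise, and each is divided into at most $W$ pieces. Within a unit square, the zones occupy strips along entire sides. These strips are disjoint and hence parallel. We can therefore cut out the pieces of open slots, cut the rest into cells, and recurse.

An open slot of level $j$, or a piece of one, needs at most $M_j+4$ leaves. These slots and pieces, together with the frames of level $K$, number at most $Q^{2K}$. The size is thus at most $L(1+WV)+4Q^{2K}$, and $4Q^{2K}=L/(JW^2)\le\gamma L$. ■

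The next lemma is the main step. The coefficient of the error in it does not depend on $t$.

**Lemma 7** *Every decision tree $g$ has at least*
$$L\big((\rho-\gamma)U-16TW\cdot\mathrm{dist}(f,g)\big)$$
*leaves that are contained in open slots.*

**Proof:** Fix a frame of level $j$, use its coordinates $[0,W)^2$, and write $M=M_j$. Let $S_1,\dots,S_T$ be a transversal of open slots in it. Let $N_i$ be the number of leaves of $g$ contained in $S_i$, and let $e_i$ be the fraction of $S_i$ on which $g\ne f$. We will prove
$$\sum_iN_i\ge(\rho-\gamma)TM-16TW\cdot M\sum_ie_i. \tag{2}$$
Here $TM$ is $L$ times the area of the transversal in the unit square, and $M\sum_ie_i$ is $L$ times the area of error within it. Summing (2) over disjoint transversals of total area $U$ then proves the lemma.

We describe the argument for horizontal slots. For vertical slots, exchange the coordinates.

Choose one $\theta$ uniformly from $(1/4,3/4)$, and for each $S_i$ choose an independent uniform height $y_i$ within it. If its segment is $[l,r]\times\{b\}$, call the points $(a+\theta,y_i)$, for integers $l\le a<r$, its *probes*. All probes lie in the striped part. Let $X_i$ be the number of leaves of $g$ containing a probe of $S_i$. We bound $\sum_i\mathrm E[X_i]$ in two ways.

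*A lower bound.* Replace every threshold $c$ of $g$ by $\lceil c-\theta\rceil$, and discard cuts that no longer split a box in the frame. The rounded tree sends the square $[a,a+1)\times[b,b+1)$ along the path that $g$ uses for $(a+\theta,b+\theta)$.

Suppose the segment of $S_i$ meets the interior of a rounded leaf. Then, for some $l\le a<r$, the points $(a+\theta,b-1+\theta)$ and $(a+\theta,b+\theta)$ lie in one leaf of $g$. So $g$ is constant on the cross-section of $S_i$ at abscissa $a+\theta$, and errs on half of it. The abscissae at which this happens have measure at most $2We_i$. Since $\theta$ has density $2$, the event has probability at most $4We_i$. Thus the rounded tree clears the family with probability at least $1-4W\sum_ie_i$.

Now consider a crossing $(a,b)$ of the rounded tree on the segment of $S_i$. The four unit squares around it reach the node making the cut. By convexity, both probes $(a-1+\theta,y_i)$ and $(a+\theta,y_i)$ reach the corresponding node of $g$, which separates them. Since leaves are convex, $X_i$ is at least one more than the number of crossings on this segment. Lemma 5 gives
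$$\sum_i\mathrm E[X_i]\ge\rho T-8TW\sum_ie_i. \tag{3}$$

*An upper bound.* Rescale the height of $S_i$ to $1$, so that the total area of error in it is at most $We_i$. Consider a leaf whose intersection with the striped part has length $\lambda>0$ and height $h>0$. Let $e$ be its area of error within $S_i$. It contains a probe with probability at most $h\min(1,2\lambda)$.

If the leaf extends beyond the left or right end of $S_i$, it passes through a whole cap. Then $e\ge h/8$, and the probability is at most $8e$.

Otherwise, alternation of the stripes gives $e\ge\lambda(h-1/M)/2$, and the probability is at most
$$\frac{\min(1,2\lambda)}M+4e .$$
Such a leaf either is contained in $S_i$ or passes through its top or bottom side. The lengths $\lambda$ of the leaves passing through either one of these sides sum to at most $W$. Summing over all leaves, we get
$$\mathrm E[X_i]\le\frac{N_i+4W}M+8We_i. \tag{4}$$
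Inequalities (3) and (4), with $4W\le\gamma M$, imply (2). ■

**Proof of Theorem 4:** It suffices to take $d=2$. Fix $\rho\in(C,2)$, which fixes $T$ and $W$. Choose a constant $\gamma\in(0,1/3)$ small enough that
$$(\rho-\gamma)(1-3\gamma)-\gamma>C\big(1+(W+3)\gamma\big), \tag{5}$$
and put $\epsilon=\gamma/(16TW)$. As functions of $t$, we have $J,Q,K=O(t^2)$, and hence $\log L=O(t^2\log t)$.

Consider any $t\geq 2$ for which $L\le\sqrt s$, and set
$$R=\left\lfloor\frac{s}{(1+(W+2)\gamma)L}\right\rfloor .$$
Then $R\to\infty$ with $s$, and $s\le(1+(W+3)\gamma)RL$ for large $s$.

The size bound of Lemma 6 is always at most $(W+2)L$. Under $\mathcal Y$ its mean is at most $(1+(W+1)\gamma)L$. By Chebyshev's inequality, $F^{(R)}\in\mathrm{DT}^2_s$ with probability $1-o(1)$.

Similarly, with probability $1-o(1)$ the average of $U$ over the copies in $F'^{(R)}$ is at least $1-3\gamma$. Suppose this holds, and let $g$ be a tree within distance $\epsilon$ of $F'^{(R)}$. Apply Lemma 7 to its restriction to each slab. Open slots avoid the boundaries of the slabs, so the leaves counted are distinct leaves of $g$. By (5), their number is at least
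$$RL\big((\rho-\gamma)(1-3\gamma)-\gamma\big)>Cs .$$

Lemma 1 now gives a lower bound of
$$R^{t/(t+1)}\ge s\cdot2^{-O(t^2\log t+(\log s)/t)}$$
examples. Take $t=\lceil(\log s/\log\log s)^{1/3}\rceil$. For the query bound, take $t$ to be a sufficiently small constant multiple of $\sqrt{\log s/\log\log s}$. ■

## 5 Decision Trees in Three Dimensions

In three dimensions a conflict can break a box into arbitrarily many pieces. This allows any constant slack. By nesting the construction within itself, we can also bring the distance arbitrarily close to $1/2$.

**Theorem 8** *Let $d\ge3$. For all constants $C\ge1$ and $\epsilon\in(0,1/2)$, testing $\mathrm{DT}^d_s$ with rejection boundary $(\mathrm{DT}^d_{Cs},\epsilon)$ under the uniform distribution requires $s^{1-o(1)}$ examples. If $\epsilon<1/8$, the same holds with $C=(\log s)^{1-\delta}$ for every constant $\delta\in(0,1)$.*

Throughout this section we work with $d=3$. Write $x_i[k]$ for the $k$th binary digit of $x_i$. A *dyadic box* fixes an initial string of digits in each coordinate. Its *depth* is the total number of digits fixed. A *dyadic tree* reads, at each internal node, the next unread digit of some coordinate. Restricting a dyadic tree to a dyadic box gives a dyadic tree on that box, of no greater size.

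We begin with a routine discretization.

**Lemma 9** *For $0<\eta<1$, every $g\in\mathrm{DT}^3_s$ is within distance $\eta$ of a dyadic tree of depth at most $\log s+4\log(16/\eta)$.*

**Proof:** Simulate each comparison of $g$ by reading digits until its outcome is determined. For a point $x$, let $r_i$ be the $i$th side length of its leaf, and let $u_i$ be the distance from $x_i$ to the nearer endpoint of that side. Every threshold on coordinate $i$ along its path is at distance at least $u_i$ from $x_i$. So at most $\lceil\log(1/u_i)\rceil$ digits of $x_i$ are read.

Leaves of volume below $\eta/(2s)$ have total volume at most $\eta/2$. For each $i$, the probability that $u_i<\eta r_i/12$ is $\eta/6$. Outside a set of volume at most $\eta$, the number of digits read is therefore at most
$$3+\log(2s/\eta)+3\log(12/\eta)\le\log s+4\log(16/\eta).$$
Truncate the simulation at this depth. ■

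Let $\mathrm{size}(f)$ denote the least size of a *dyadic* tree computing $f$. For an integer $D$, define
$$\mathrm{cor}_D(f)=\max_{\Pi}\sum_{\substack{\Lambda\text{ a leaf of }\Pi\\ \mathrm{depth}(\Lambda)\le D}}\Big|\int_\Lambda f\Big| ,$$
where $\Pi$ ranges over dyadic trees. This bounds $\mathrm E[fg]$ for every dyadic tree $g$ of depth at most $D$.

Call $f$ *balanced* if its integral along every axis-parallel line through the cube is zero. We will use the following observation:

> $(*)$ If a dyadic box $A$ carries a rescaled balanced function, and its integral over $\Lambda\cap A$ is nonzero for a dyadic box $\Lambda$, then $\Lambda\subseteq A$.

Indeed, intersecting dyadic intervals are nested, and the integral vanishes if any side of $\Lambda$ contains the corresponding side of $A$.

The following lemma reduces the correlation of the hard function by a constant factor. Relative to the increase in the depth allowed, it at most doubles the size of the easy function.

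**Lemma 10** *Let $t,D\ge2$. There is an integer $P=P(t,D)$, with $P=O(2^DD^2)$ for fixed $t$, such that the following holds. For every pair $F,F'$ of balanced $t$-indistinguishable random functions, there is another such pair $G,G'$ with*
$$\mathrm E[\mathrm{size}(G)]\le2^{P+1}\,\mathrm E[\mathrm{size}(F)],\qquad \mathrm E[\mathrm{cor}_{P+D}(G')]\le\tfrac34\,\mathrm E[\mathrm{cor}_D(F')].$$

**Proof:** Put $\ell=D+1$. Apply Lemma 2 with $T=3$ and $\gamma=2^{-\ell}$, and let $n=\ell+\log J$. The cells of our layout fix $n$ digits in each coordinate. With indices taken modulo $3$, zone $i$ is
$$\{x:\ x_{i+1}[\ell]=0,\ \ x_{i+2}[\ell]=1\}.$$
The three zones are disjoint. Within zone $i$, the slot is specified by digits $\ell+1,\dots,n$ of $x_{i+1}$, so $\phi=1/(4J)$. Each slot of zone $i$ is a union of *rods*, which are boxes fixing no digits of $x_i$ and $n$ digits of each other coordinate.

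Take $K$ from Lemma 3, and set $P=3nK+\ell$. For fixed $t$ we have $n=O(D)$ and $K=O(2^DD)$, giving the stated bound on $P$.

Given the states and a balanced function $f$, define a function $\tilde f$ by dividing the cube into dyadic *blocks* of depth $P$, as follows.

- Divide each frame of level $K$ into blocks along its first coordinate. Place a rescaled copy of $f$ in each.
- Divide each rod in an open slot of zone $i$ into blocks by reading further digits of $x_{i+1}$. At least $\ell$ further digits are read. The last $\ell$ of them form the *mask* $z$ of the block. Place a rescaled copy of $f$ in the block, with the first $\ell$ digits of its $i$th argument XORed with $z$.

Masking preserves balance and dyadic size, so $\tilde f$ is balanced. Let $G=\tilde F$, with states from $\mathcal Y$, and $G'=\tilde F'$, with states from $\mathcal N$. In each case we draw the inner function once, independently of the states. Given the locations of $t$ points, their labels are values of the inner function at $t$ determined points. Hence $G$ and $G'$ are $t$-indistinguishable.

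*The size of $G$.* In an unmixed frame whose open slots all belong to zone $i$, read $n$ digits of the other two coordinates. This isolates the open rods without breaking them. Cut the remainder into cells and recurse.

In a mixed frame, first read $\ell$ digits of every coordinate, which determines the zone. Then proceed in the same way within each resulting box. This breaks each block in an open rod into $2^\ell$ pieces.

Each block, or piece of a block, needs at most $\mathrm{size}(f)$ leaves. Therefore
$$\mathrm{size}(\tilde f)\le2^P(1+2^\ell V)\,\mathrm{size}(f).$$
Since $\mathrm E_{\mathcal Y}[V]\le2^{-\ell}$, the first inequality follows.

*The correlation of $G'$.* We prove that, for all states and all balanced $f$,
$$\mathrm{cor}_{P+D}(\tilde f)\le(1-U/3)\,\mathrm{cor}_D(f). \tag{6}$$
This suffices, because $\gamma\le1/8$ gives $\mathrm E_{\mathcal N}[U]\ge3/4$.

Fix a dyadic tree. By $(*)$, only leaves contained in blocks contribute to the sum defining $\mathrm{cor}_{P+D}$. Each block in a frame of level $K$ contributes at most its volume times $\mathrm{cor}_D(f)$.

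Now fix a frame $B$ of level $j<K$. Restrict the tree to $B$, and number digits relative to $B$. Follow each branch until it ends or is about to read the $\ell$th digit of some coordinate. The boxes at which we stop partition $B$. Each such box $X$ fixes fewer than $\ell$ digits of every coordinate, so every slot of $B$ occupies exactly a fraction $\phi$ of $X$.

If the branch ends at $X$, then $X$ contains no leaf lying in an open slot of $B$. Otherwise, suppose the next digit read is $x_i[\ell]$. A block in an open slot of zone $i$ fixes no digits of $x_i$ relative to $B$. Any leaf contained in both this block and $X$ has depth at least $P+\ell>P+D$. Thus the open slots of zone $i$ contribute nothing inside $X$.

Next consider a zone $k\ne i$. Let $I$ be the side of $X$ in direction $k$, and let it fix $\tau<\ell$ digits. For a dyadic interval $I'$ of length $2^{-\tau}$, define $\psi(I')$ in the same way as $\mathrm{cor}_D(f)$, but using trees on the slab $\{x:x_k\in I'\}$. Depth is still measured in the unit cube. We can join optimal trees for these slabs by first reading $\tau$ digits of $x_k$, so
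$$\sum_{I'}\psi(I')\le\mathrm{cor}_D(f). \tag{7}$$

Divide the blocks in the open slots of zone $k$ into groups of $2^\ell$ that differ only in their masks. Let $\Gamma$ be the union of a group that meets $X$. In both directions other than $k$, the side of $\Gamma$ is contained in that of $X$. Hence $\mathrm{vol}(\Gamma\cap X)=2^{\ell-P-\tau}$.

Inside $X$, the block with mask $z$ contributes at most $2^{-P}\psi(I\oplus z)$, where $I\oplus z$ is the image of $I$ under the mask. As $z$ varies, every interval $I'$ occurs $2^{\ell-\tau}$ times. By (7), the group contributes at most $\mathrm{vol}(\Gamma\cap X)\,\mathrm{cor}_D(f)$ inside $X$.

Zone $i$ has at least $\mu(\omega^j)$ open slots. The contribution of all open slots of $B$ inside $X$ is therefore at most
$$\mathrm{vol}(X)\,\phi\,\big(|\omega^j|-\mu(\omega^j)\big)\,\mathrm{cor}_D(f).$$
Summing over $X$ and $B$, and adding the frames of level $K$, gives (6). ■

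**Proof of Theorem 8:** Let $k\geq1$ be the least integer with $(3/4)^k<1-2\epsilon$, and set
$$\eta=\frac{1-2\epsilon-(3/4)^k}4,\qquad D_0=\lceil\log C+4\log(16/\eta)\rceil+k+9 .$$
Fix $t\ge2$. Begin with both random functions equal to $(-1)^{x_1[1]+x_2[1]+x_3[1]}$. This function is balanced, has size $8$, and has $\mathrm{cor}_{D_0}\le1$.

Apply Lemma 10 $k$ times, with $D_{j+1}=D_j+P(t,D_j)$. Writing $\Delta=D_k-D_0$, we obtain balanced $t$-indistinguishable functions $F,F'$ with
$$\mathrm E[\mathrm{size}(F)]\le2^{\Delta+k+3},\qquad \mathrm E[\mathrm{cor}_{D_k}(F')]\le(3/4)^k .$$
If $C$ is constant, then so is $\Delta$. If $\epsilon<1/8$ and $C=(\log s)^{1-\delta}$, then $k=1$ and $\Delta=O(C\log^2C)=o(\log s)$.

Let $R=2^r$ be the largest power of two with $20R\cdot2^{\Delta+k+3}\le s$. In both cases $R=s^{1-o(1)}$, and maximality gives $s<2^{r+\Delta+k+9}$. By Markov's inequality, $F^{(R)}\in\mathrm{DT}^3_s$ with probability at least $0.95$.

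By $(*)$, the quantity $\mathrm{cor}_{r+D_k}(F'^{(R)})$ is at most the average of $\mathrm{cor}_{D_k}$ over the $R$ copies. By Chebyshev's inequality, it is at most $(3/4)^k+\eta$ with probability $1-o(1)$. Suppose this holds, and let $g\in\mathrm{DT}^3_{Cs}$. By Lemma 9 and the choice of $D_0$, the function $g$ is within distance $\eta$ of a dyadic tree of depth at most $r+D_k$. Hence
$$1-2\,\mathrm{dist}(F'^{(R)},g)\le(3/4)^k+3\eta<1-2\epsilon .$$
Thus $F'^{(R)}$ is $\epsilon$-far from $\mathrm{DT}^3_{Cs}$.

Lemma 1 shows that more than $R^{t/(t+1)}=s^{t/(t+1)-o(1)}$ examples are required. Since this holds for every fixed $t$, the theorem follows. ■

## A Proof of Lemma 5

Fix an integer $k$ with $2-3/k\ge\rho$. For $0\le a,b\le k+1$, choose pairwise disjoint closed intervals $I_{a,b}$ of positive length with rational endpoints. Place $I_{a,b}$ within distance $1/4$ of $b$ when $a+b$ is even, and within distance $1/4$ of $a$ when $a+b$ is odd.

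For $1\le a,b\le k$, define a *bundle* of $k$ segments in column $a$ and row $b$.

- If $a+b$ is even, the segments are horizontal. They lie at distinct rational heights in the interior of $I_{a,b}$, and run from $\max I_{a-1,b}$ to $\min I_{a+1,b}$.
- If $a+b$ is odd, the segments are vertical. They lie at distinct rational abscissae in the interior of $I_{a,b}$, and run from $\max I_{a,b-1}$ to $\min I_{a,b+1}$.

Parallel segments lie on distinct lines. Perpendicular segments could meet only if their bundles were adjacent, and then one stops at the boundary of the other's interval. So the $T=k^3$ segments are disjoint. They lie inside the square $(-1,k+2)^2$, and a translation and scaling give the required integer coordinates. We argue before rescaling.

Fix a tree that clears the family, and let $N$ be its number of crossings. Select one segment from each bundle, uniformly and independently.

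For $1\le a,b<k$, consider the four bundles indexed by $\{a,a+1\}\times\{b,b+1\}$. The lines through their selected segments bound a closed rectangle, which we call a *hole* of row $b$. Each of rows $b$ and $b+1$ supplies one horizontal and one vertical bundle. A point on the top side of the hole lies in the relative interior of the selected top segment, unless its abscissa belongs to the interval of the vertical bundle from row $b+1$. The same holds for the bottom side, with row $b$ in place of row $b+1$.

We charge each hole to a crossing. Descend from the root for as long as the current node contains the hole in its interior. The last such node is not a leaf, since the hole meets a segment. Its cut therefore meets the hole. Suppose this cut is vertical, at abscissa $c$; horizontal cuts are treated symmetrically.

At most one vertical bundle has $c$ in its interval. Let $b_0$ be its row, or let $b_0=0$ if there is none. Charge a hole of row $b$ to the point where the cut meets its top side if $b\ge b_0$, and to the point where it meets its bottom side otherwise. By the preceding description of the sides, this point is a crossing on a selected segment.

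A crossing determines its cut, and hence $c$ and $b_0$. If its segment is in a row above $b_0$, it can be charged only by the at most two holes directly below that segment. If its row is below $b_0$, it can be charged only by the at most two holes directly above. In either case the two holes lie on opposite sides of the line through a common selected vertical segment. Both can charge the crossing only if that segment has abscissa exactly $c$.

Thus a fixed crossing is charged with probability at most $1/k$, and is charged twice with probability at most $1/k^2$. There are $(k-1)^2$ holes, so
$$(k-1)^2\le N\Big(\frac1k+\frac1{k^2}\Big).$$
It follows that
$$N\ge\frac{k^2(k-1)^2}{k+1}\ge\Big(1-\frac3k\Big)k^3\ge(\rho-1)T. \qquad ■$$
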